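# THE PARI MUTUEL MODEL AND THE NATURAL EXTENSION OF MARGINALS: A CHARACTERISATION AND SHARP BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Destercke, Montes and Miranda proved that pari mutuel distortion commutes with the natural extension of two marginals. We show that this property characterises the model. Among all rules that assign to each probability on each finite space a convex set containing it, with closed graph and independently of the labels of the outcomes, only the pari mutuel rules and the vacuous rule commute for all pairs of marginals. For overlapping marginals, a non-trivial rule with the data processing property commutes if and only if it is pari mutuel and the pattern of overlaps is acyclic. On acyclic patterns we also determine exactly how much a joint distortion must be enlarged so that it always contains the natural extension. The answer is explicit for concave distortion functions and for a class of divergence balls with a common radius, which includes Kullback–Leibler balls.

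**Keywords:** neighbourhood models, pari mutuel model, natural extension, marginal problem, divergences

## 1. Introduction

Suppose that we have estimates of some marginals of a joint distribution, that we do not fully trust them, and that nothing else is known about the dependence. We may distort each estimate and collect the joint distributions compatible with the resulting neighbourhoods. We may also collect the joint distributions having the estimated marginals and distort those.

Destercke, Montes and Miranda [3, Thm. 2] proved that the two procedures agree for two pari mutuel models with a common parameter. They gave counterexamples for five other families. This does not tell us whether some other model has the same property, whether the property survives when the marginals overlap, or what can be said when it fails. We answer these three questions on finite spaces. After the preliminaries in Section 2, the paper is organised as follows:

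- Section 3 proves the converse of [3, Thm. 2]. A non-vacuous rule with convex values, closed graph and invariance under relabelling must be pari mutuel if the two procedures always give the same upper probabilities. No formula for the rule is assumed, and it may depend on the size of the space.
- Section 4 treats rules with the data processing property. For acyclic overlaps, it gives a necessary and sufficient condition for a joint rule to contain the natural extension of given marginal rules. For the remaining overlaps, it shows that no non-trivial rule of this kind commutes.
- Section 5 evaluates that condition for concave distortion functions, which may differ between marginals. The optimal joint function is their truncated supremal convolution.
- Section 6 evaluates it for divergence balls with a common radius. The Kullback–Leibler model was proposed for further study in [3, Sec. 9].

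Let us mention the closest related work. Distorting a set of probabilities element by element is due to Moral [11], and distortions of lower probabilities are developed in [12]. The upper prevision of the pari mutuel model is the expected shortfall [13]. Its worst case under given marginals is studied in [7] and, for acyclic overlaps, in [5], while [4] adds Kullback–Leibler balls around bivariate marginals on a tree. These last three papers compute bounds for a prescribed model. Methods for correcting the marginals of a joint distribution are known in total variation [1] and in Wasserstein distances [6], and we indicate below what we borrow from them.

## 2. Preliminary concepts

**2.1. Notation.** All possibility spaces are finite and non-empty. We write $\mathbb P(\mathcal X)$ for the probability measures on $\mathcal X$, $\Delta_x$ for the point mass at $x$, and $\beta_t$ for the probability on $\{0,1\}$ with $\beta_t(1)=t$. Inequalities and minima of measures are pointwise. A *kernel* $K$ assigns a probability $K(\cdot|x)$ on $\mathcal Y$ to each $x\in\mathcal X$, and $KP=\sum_xP(x)K(\cdot|x)$. In particular, $fP$ is the image of $P$ under a map $f$. The *upper probability* of a set $\mathcal M\subseteq\mathbb P(\mathcal X)$ is $A\mapsto\sup_{P\in\mathcal M}P(A)$; see [15].

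Unlike [3], we allow zero probabilities. In particular, a property required of all marginals is also required of those with zeros.

**2.2. Distortion models.**

**Definition 1.** *A* rule *$B$ assigns to every space $\mathcal X$ and every $\mu\in\mathbb P(\mathcal X)$ a set $B(\mu)\subseteq\mathbb P(\mathcal X)$, in such a way that:*

- (R1) *$B(\mu)$ is convex and contains $\mu$;*
- (R2) *for each $\mathcal X$, the set $\{(\mu,P)\mid P\in B(\mu)\}$ is closed;*
- (R3) *$B(\sigma\mu)=\sigma B(\mu)$ for every bijection $\sigma$.*

*The rule is* contractive*, or has the data processing property, if $P\in B(\mu)$ implies $KP\in B(K\mu)$ for every kernel $K$.*

The *precise* rule $B(\mu)=\{\mu\}$ and the *vacuous* rule $B(\mu)=\mathbb P(\mathcal X)$ are called *trivial*. The pari mutuel, linear vacuous, constant odds ratio and total variation rules [3, 10] are

$$
\begin{aligned}
B^\delta_{PMM}(\mu)&=\{P\mid P\le(1+\delta)\mu\},\\
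B^\delta_{LV}(\mu)&=\{P\mid P\ge(1-\delta)\mu\},\\
B^\delta_{COR}(\mu)&=\{P\mid P(A)\mu(D)\ge(1-\delta)\mu(A)P(D)\ \ \forall A,D\},\\
B^\delta_{TV}(\mu)&=\{P\mid P(A)\le\mu(A)+\delta\ \ \forall A\},
\end{aligned}
$$

where $\delta\geq 0$, and $\delta<1$ for LV and COR. All four are contractive. The $L_1$ model of [3] is also a rule. The Kolmogorov model is not, because it depends on an order of the outcomes.

**2.3. Natural extension of marginal models.** Let $V$ be a finite set of variables. A *scheme* is a family $H=(S_1,\dots,S_n)$ of $n\ge2$ subsets of $V$, called *blocks*, that cover $V$ and none of which is contained in another. The scheme considered in [3] is $H_2=(\{1\},\{2\})$.

Given spaces $\mathcal X_v$, put $\Omega=\prod_{v\in V}\mathcal X_v$ and $\Omega_i=\prod_{v\in S_i}\mathcal X_v$. The marginal on $\Omega_i$ of a measure $P$ on $\Omega$ is denoted by $P^i$. A family $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ is *compatible* if

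$$\Pi(\boldsymbol\mu)=\{\pi\in\mathbb P(\Omega)\mid \pi^i=\mu_i\ \ \forall i\}$$

is non-empty. For rules $B_1,\dots,B_n$ and $B$, the two procedures of the introduction produce the sets

$$\mathcal E(\boldsymbol\mu)=\{P\in\mathbb P(\Omega)\mid P^i\in B_i(\mu_i)\ \ \forall i\},\qquad B(\Pi(\boldsymbol\mu))=\bigcup_{\pi\in\Pi(\boldsymbol\mu)}B(\pi).$$

The first is the credal set of the *natural extension* of the distorted marginals.

A scheme is *acyclic* if its blocks can be ordered so that, for each $i\ge2$, the set $S_i\cap(S_1\cup\dots\cup S_{i-1})$ lies in one earlier block. Otherwise it is *cyclic*. The *graph* of a scheme joins two variables when they share a block. We use two classical results.

**Proposition 1.**

(i) (Vorob'ev [14]) *On an acyclic scheme, non-negative measures on $\Omega_1,\dots,\Omega_n$ that have the same total mass and agree on the pairwise intersections of the blocks are the marginals of a non-negative measure on $\Omega$.*

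(ii) (Beeri, Fagin, Maier and Yannakakis [2]) *A scheme is acyclic if and only if every clique of its graph lies in a block and its graph has no chordless cycle of length at least four.*

**2.4. Aim of the paper.** We study the following properties on a scheme $H$. Each is required to hold for all spaces $\mathcal X_v$ and all compatible families $\boldsymbol\mu$.

**Commutation:** $B$ *commutes* if $\mathcal E(\boldsymbol\mu)=B(\Pi(\boldsymbol\mu))$ when $B_1=\dots=B_n=B$.

**Commutation on events:** $B$ *commutes on events* if, in the same situation, the two sets have the same upper probability. This is a weaker requirement.

**Covering:** $B$ *covers* $(B_1,\dots,B_n)$ if $\mathcal E(\boldsymbol\mu)\subseteq B(\Pi(\boldsymbol\mu))$. The second procedure then gives valid bounds on the natural extension for all gambles.

## 3. Pari mutuel model

**3.1. Commutation.** The proof of [3, Thm. 2] couples the mass that the marginals of $P$ leave unused. With Proposition 1(i), the same argument applies to every acyclic scheme.

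**Proposition 2.** *For every $\delta\ge0$, the rule $B^\delta_{PMM}$ commutes on every acyclic scheme.*

*Proof.* If $P\le(1+\delta)\pi$ with $\pi\in\Pi(\boldsymbol\mu)$, then $P^i\le(1+\delta)\mu_i$ for all $i$. Conversely, let $P\in\mathcal E(\boldsymbol\mu)$. The measures $(1+\delta)\mu_i-P^i$ are non-negative, have mass $\delta$ and agree on intersections. They are therefore the marginals of some $\rho\ge0$. Then $\pi=(P+\rho)/(1+\delta)$ belongs to $\Pi(\boldsymbol\mu)$, and $P\le(1+\delta)\pi$. □

**3.2. Characterisation.** We now prove the converse. Its hypothesis concerns only events and two variables, yet it determines the neighbourhoods completely.

**Theorem 3.** *A rule $B$ commutes on events on $H_2$ if and only if it is vacuous or $B=B^\delta_{PMM}$ for some $\delta\ge0$.*

*Proof.* Sufficiency is clear for the vacuous rule and follows from Proposition 2 for the others.

For necessity, put $u(\mu,A)=\max_{P\in B(\mu)}P(A)$. This function is invariant under bijections, is non-decreasing in $A$, and satisfies $u(\mu,A)\ge\mu(A)$. By (R2) and compactness, it is upper semicontinuous in $\mu$. The hypothesis says that

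$$\max\{P(C)\mid P^1\in B(\mu),\ P^2\in B(\nu)\}=\max_{\pi\in\Pi(\mu,\nu)}u(\pi,C)\tag{1}$$

for all $\mu\in\mathbb P(\mathcal X)$, $\nu\in\mathbb P(\mathcal Y)$ and $C\subseteq\mathcal X\times\mathcal Y$. The maximum on the right is attained by upper semicontinuity. Since the Fréchet upper bounds for an intersection and for a union are attained, Equation (1) gives

$$\max_{\pi\in\Pi(\mu,\nu)}u(\pi,A\times D)=\min\{u(\mu,A),u(\nu,D)\},\tag{2}$$

$$\max_{\pi\in\Pi(\mu,\nu)}u\big(\pi,(A\times\mathcal Y)\cup(\mathcal X\times D)\big)=\min\{1,u(\mu,A)+u(\nu,D)\}.\tag{3}$$

Note that $\Pi(\mu,\nu)=\{\mu\times\nu\}$ if one marginal is a point mass.

*Step 1: either $B$ is vacuous or it leaves point masses undistorted.* For $1\le j<m$, let $c(m,j)=u(\Delta_x,A)$, where the space has $m$ points, $|A|=j$ and $x\notin A$. This is well defined by (R3). Apply Equation (2) with $\mu=\Delta_x$, $\nu=\Delta_y$ and $|\mathcal Y|=k$, taking first $D=\{y\}$ and then $D=\mathcal Y$. We obtain

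$$c(mk,j)=c(m,j)=c(mk,jk).$$

The first equality gives $c(m,j)=c(mm',j)=c(m',j)$ for $m,m'>j$. The second gives $c(2k,k)=c(2,1)$. Hence $c$ is a constant $a$. Equation (3) for two binary spaces yields $a=\min\{1,2a\}$, so $a\in\{0,1\}$.

Suppose that $a=1$. Given $\mu\in\mathbb P(\mathcal X)$ and $x\in\mathcal X$, take $\mathcal Y$ with $|\mathcal X|+1$ points and distinct $y,y'\in\mathcal Y$. The events $\{x\}\times(\mathcal Y\setminus\{y\})$ and $\mathcal X\times\{y'\}$ have the same cardinality and are null for $\mu\times\Delta_y$. Some permutation that preserves this measure therefore maps one onto the other. By Equation (2), their values under $u(\mu\times\Delta_y,\cdot)$ are $u(\mu,\{x\})$ and $1$. Thus $\Delta_x\in B(\mu)$ for every $x$, and $B$ is vacuous by convexity.

From now on $a=0$, so $B(\Delta_y)=\{\Delta_y\}$ on every space.

*Step 2: for every map $f:\mathcal X\to\mathcal Y$ and every $D\subseteq\mathcal Y$,*

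$$u(\mu,f^{-1}(D))\le u(f\mu,D).\tag{4}$$

By Step 1 and Equation (1), for any point $z$ of any space $\mathcal Z$,

$$u(\mu\times\Delta_z,C)=u(\mu,\{x\mid(x,z)\in C\}).\tag{5}$$

Let $\iota:\mathcal X\to\mathcal Z$ be injective. Fix $x_0\in\mathcal X$ and $z_0\in\mathcal Z$, and choose a permutation $\sigma$ of $\mathcal X\times\mathcal Z$ with $\sigma(x,z_0)=(x_0,\iota(x))$ for all $x$. Using (2), (R3) and (5) in turn, we get for $F\subseteq\mathcal Z$

$$u(\iota\mu,F)=u(\Delta_{x_0}\times\iota\mu,\mathcal X\times F)=u\big(\mu\times\Delta_{z_0},\sigma^{-1}(\mathcal X\times F)\big)=u(\mu,\iota^{-1}(F)).$$

Now take $\iota(x)=(x,f(x))$ and $F=\mathcal X\times D$. Since $\iota\mu\in\Pi(\mu,f\mu)$, Equation (2) bounds the left-hand side by $u(f\mu,D)$. This proves (4).

*Step 3: $u(\mu,A)=g(\mu(A))$, where $g(t)=u(\beta_t,\{1\})$.* Put $t=\mu(A)$. Applying (4) to the indicator of $A$ gives $u(\mu,A)\le g(t)$. Equality holds for $t=0$ because $g(0)=a=0$, and for $t=1$ because $u(\mu,A)\ge\mu(A)$.

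Let $0<t<1$, and let $\nu_m$ be uniform on a space $\mathcal Y_m$ with $m$ points. By Equation (2), some $\pi_m\in\Pi(\beta_t,\nu_m)$ satisfies $u(\pi_m,\{1\}\times\mathcal Y_m)=g(t)$. Every point has $\pi_m$-mass at most $1/m$.

We define a map $f_m:\{0,1\}\times\mathcal Y_m\to\mathcal X$. Partition $[0,t)$ into consecutive half-open intervals in two ways: by the $\pi_m$-masses of the points of $\{1\}\times\mathcal Y_m$, and by the $\mu$-masses of the points of $A$. Send each point of positive $\pi_m$-mass to the element of $A$ whose interval contains the left endpoint of its own interval. Send null points anywhere in $A$. Map $\{0\}\times\mathcal Y_m$ into $A^c$ in the same way, using $[t,1)$.

The mass received by $x$ is the length of its interval after both endpoints have been moved to the right by at most $1/m$. Hence $|f_m\pi_m(x)-\mu(x)|\le1/m$. Also $f_m^{-1}(A)=\{1\}\times\mathcal Y_m$. By (4) and upper semicontinuity,

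$$g(t)\le\limsup_{m\to\infty}u(f_m\pi_m,A)\le u(\mu,A).$$

*Step 4: $g(t)=\min\{1,\lambda t\}$ for some $\lambda\ge1$.* By Step 3, $g$ is non-decreasing, and Equation (3) becomes

$$g(s+t)=\min\{1,g(s)+g(t)\}\qquad(s,t\geq 0,\ s+t\le1).\tag{6}$$

Since $g$ is upper semicontinuous and $g(0)=0$, there is $t_0>0$ with $g(t_0)<1$. On $[0,t_0]$ the function $g$ is then additive and monotone, so $g(t)=\lambda t$ there. We have $\lambda\ge1$ because $g(t)\ge t$. Iterating (6) gives $g(t)=\min\{1,kg(t/k)\}$ for every integer $k\geq 1$, and the claim follows on taking $k\ge1/t_0$.

*Step 5: $B(\mu)=\{Q\mid Q\le\lambda\mu\}$.* Steps 3 and 4 give the inclusion $\subseteq$. Conversely, let $Q\in\mathbb P(\mathcal X)$ satisfy $Q\le\lambda\mu$. Add a new point $*$ and put

$$\mathcal Y=\mathcal X\cup\{*\},\qquad\nu=\tfrac1\lambda Q+\big(1-\tfrac1\lambda\big)\Delta_*,\qquad C=\{(x,x)\mid x\in\mathcal X\}.$$

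The masses $\pi(x,x)=Q(x)/\lambda$ and $\pi(x,*)=\mu(x)-Q(x)/\lambda$ define $\pi\in\Pi(\mu,\nu)$ with $u(\pi,C)=g(1/\lambda)=1$. By Equation (1), there is $P$ with $P(C)=1$, $P^1\in B(\mu)$ and $P^2\in B(\nu)$. For every $x\in\mathcal X$,

$$P^1(x)=P^2(x)\le\lambda\nu(x)=Q(x).$$

Both $P^1$ and $Q$ have mass one, so $Q=P^1\in B(\mu)$. Thus $B=B^{\lambda-1}_{PMM}$. □

Condition (R2) cannot be omitted.

**Example 1.** *Let $B(\mu)$ consist of the probabilities that vanish wherever $\mu$ does. This is the increasing union of the sets $B^\delta_{PMM}(\mu)$, so it commutes by Proposition 2. It satisfies (R1) and (R3), but it is neither vacuous nor pari mutuel.* ♦

## 4. Contractive models

**4.1. Acyclic schemes.** By Theorem 3, other non-trivial models do not commute, so we look for the rules that cover them. For $\nu_1,\dots,\nu_n\in\mathbb P(\mathcal Z)$, define a probability $\nu_\wedge$ on $\mathcal Z\cup\{*\}$ by

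$$\nu_\wedge(z)=\min_i\nu_i(z)\quad(z\in\mathcal Z),\qquad\nu_\wedge(*)=1-\sum_{z\in\mathcal Z}\min_i\nu_i(z).$$

A probability $Q$ on $\mathcal Z$ is extended by $Q(*)=0$ when needed.

**Theorem 4.** *Let $H$ be an acyclic scheme with $n$ blocks, and let $B,B_1,\dots,B_n$ be contractive rules. Then $B$ covers $(B_1,\dots,B_n)$ on $H$ if and only if, for every space $\mathcal Z$ and all $Q,\nu_1,\dots,\nu_n\in\mathbb P(\mathcal Z)$,*

$$Q\in B_1(\nu_1)\cap\dots\cap B_n(\nu_n)\ \Longrightarrow\ Q\in B(\nu_\wedge).\tag{7}$$

*In particular, the answer is the same for all acyclic schemes with $n$ blocks.*

*Proof.* We begin with an observation. Suppose that $\pi\in\mathbb P(\mathcal Z\cup\{*\})$, $Q\in B(\pi)$ and $Q(*)=0$. Let $\pi'$ be a probability on $\mathcal Z$ or on $\mathcal Z\cup\{*\}$ with $\pi'\ge\pi$ on $\mathcal Z$. Then $Q\in B(\pi')$. Indeed, apply the kernel that fixes each point of $\mathcal Z$ and sends $*$ to $(\pi'-\pi|_{\mathcal Z})/\pi(*)$, or to any probability if $\pi(*)=0$. It maps $\pi$ to $\pi'$ and fixes $Q$.

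*Sufficiency.* Let $P\in\mathcal E(\boldsymbol\mu)$. Let $K_i$ be the kernel from $\Omega_i$ to $\Omega$ obtained by conditioning $P$ on the variables in $S_i$. At a $P^i$-null point, use any probability on the corresponding fibre. Put $\nu_i=K_i\mu_i$. Then $\nu_i^i=\mu_i$, and $P=K_iP^i\in B_i(\nu_i)$.

The measure $\alpha=\min_i\nu_i$ satisfies $\alpha^i\le\mu_i$ for every $i$. By Proposition 1(i), the measures $\mu_i-\alpha^i$ are the marginals of some $\rho\ge0$. Hence $\pi=\alpha+\rho$ belongs to $\Pi(\boldsymbol\mu)$ and dominates $\alpha$. Condition (7) with $\mathcal Z=\Omega$ gives $P\in B(\nu_\wedge)$, and the observation gives $P\in B(\pi)$.

*Necessity.* Let $Q\in\bigcap_iB_i(\nu_i)$, and identify $\mathcal Z$ with a cyclic group. We use the standard device of additive secret sharing. Put $\mathcal X_v=\mathcal Z^{\{i\,\mid\, v\in S_i\}}$. A point of $\Omega$ is then an array whose $i$th row is $(x_{i,v})_{v\in S_i}$. Let $z_i$ be the sum of this row, which is a function of the variables in $S_i$.

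For $\gamma\in\mathbb P(\mathcal Z^n)$, define $\hat\gamma\in\mathbb P(\Omega)$ by drawing $(z_1,\dots,z_n)$ from $\gamma$ and then drawing the rows independently and uniformly with these sums. The variables in $S_j$ reveal row $j$. For $i\ne j$ they reveal only a proper part of row $i$, because $S_i\not\subseteq S_j$, and such a part is uniform whatever $z_i$ is. Therefore $\hat\gamma^j=L_j\gamma_j$, where $\gamma_j$ is the $j$th marginal of $\gamma$ and the kernel $L_j$ does not depend on $\gamma$.

Put $\mu_j=L_j\nu_j$. This family is compatible, as $\gamma=\nu_1\times\dots\times\nu_n$ shows. Let $P=\hat\gamma$ for the law $\gamma$ of $(z,\dots,z)$ with $z$ drawn from $Q$. Then $P^j=L_jQ\in B_j(\mu_j)$, so by hypothesis $P\in B(\pi)$ for some $\pi\in\Pi(\boldsymbol\mu)$.

Let $f:\Omega\to\mathcal Z\cup\{*\}$ return the common value of $z_1,\dots,z_n$ if there is one, and $*$ otherwise. Then $Q=fP\in B(f\pi)$. Each $z_j$ has law $\nu_j$ under $\pi$, so $f\pi\le\nu_\wedge$ on $\mathcal Z$. The observation gives $Q\in B(\nu_\wedge)$. □

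The measures $\nu_i$ in the sufficiency proof are the Jeffrey updates of $P$ to the prescribed marginals. Scaling a joint measure and then restoring the missing mass is also the idea behind the rounding procedure of [1]. Our coupling $\pi$ does not depend on the rules, so a single construction achieves every covering that is valid among contractive rules.

**4.2. Cyclic schemes.** Here even an arbitrarily small distortion can turn an almost impossible event into an almost certain one.

**Proposition 5.** *Let $H$ be cyclic, and let $B_1,\dots,B_n$ be contractive rules, none of them precise. For every $\varepsilon>0$ there are spaces $\mathcal X_v$, a compatible family $\boldsymbol\mu$ and an event $C$ such that*

$$\max_{\pi\in\Pi(\boldsymbol\mu)}\pi(C)\le\varepsilon,\qquad\max_{P\in\mathcal E(\boldsymbol\mu)}P(C)\ge1-\varepsilon.$$

*Consequently, if $B$ is contractive and the upper probability of $B(\Pi(\boldsymbol\mu))$ always dominates that of $\mathcal E(\boldsymbol\mu)$, then $B$ is vacuous.*

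*Proof.* Since $B_i$ is not precise, there are $\nu$, $Q\in B_i(\nu)$ and $A$ with $\eta_i=Q(A)-\nu(A)>0$. If $P$ and $\mu$ are probabilities on any space with $|P-\mu|\le\eta_i\mu$, then

$$K(\cdot|x)=\mu+\frac{I_A(x)-\nu(A)}{\eta_i}(P-\mu)$$

is a kernel with $K\nu=\mu$ and $KQ=P$. With $\eta=\min_i\eta_i$, it follows that

$$|P-\mu|\le\eta\mu\ \Longrightarrow\ P\in B_i(\mu)\quad\forall i.\tag{8}$$

Fix $k\ge3$ and define $\theta>0$ by $e^{2\theta}=1+\eta$. For $j=0,1$, let $\rho_j$ be the probability on $\{\xi\in\mathbb Z^k\mid\sum_l\xi_l=j\}$ proportional to $e^{-\theta\|\xi\|_1}$. Adding one to coordinate $l$ is a bijection between the two supports. It preserves the other coordinates and changes each weight by a factor in $[e^{-\theta},e^\theta]$. The ratio of the normalising constants lies in the same interval. So the marginals of $\rho_1$ and $\rho_0$ on any $k-1$ coordinates have a ratio in $[e^{-2\theta},e^{2\theta}]\subseteq[1-\eta,1+\eta]$.

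Replace each coordinate by the nearest point of $T=\{-M,\dots,M\}$, and call the resulting laws $R_0$ and $R_1$. The bounds on the ratios are preserved. Since $\|\xi\|_1^2$ is $\rho_0$-integrable, dominated convergence shows that for large $M$

$$\mathbb E_{R_0}\Big[\big(\textstyle\sum_l\xi_l\big)^2\Big]\le\varepsilon,\qquad R_1\big(\textstyle\sum_l\xi_l=1\big)\ge1-\varepsilon.\tag{9}$$

By Proposition 1(ii), one of the following cases occurs. In each, the listed variables receive the space $T$, and all others receive one-point spaces.

- Some clique $\{v_1,\dots,v_k\}$ lies in no block. Necessarily $k\ge3$. Put $x_{v_l}=\xi_l$.
- There is a chordless cycle $v_1,\dots,v_r$ with $r\ge4$. Take $k=3$, and put $x_{v_1}=\xi_1$, $x_{v_2}=\xi_2$ and $x_{v_3}=\dots=x_{v_r}=\xi_3$.

Let $\pi_0$ and $P$ be the images of $R_0$ and $R_1$ on $\Omega$, and put $\mu_i=\pi_0^i$. Every block depends on at most $k-1$ coordinates of $\xi$. In the second case, this is because a block contains at most two vertices of the cycle. Thus $P\in\mathcal E(\boldsymbol\mu)$ by (8).

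Put $L=x_{v_1}+\dots+x_{v_k}$ and $C=\{L=1\}$, so that $P(C)\ge1-\varepsilon$. Under any $\pi\in\Pi(\boldsymbol\mu)$, each pair of summands of $L$ has the same law as under $\pi_0$. In the first case, each pair lies in a block. In the second, consecutive vertices lie in a block, which forces $x_{v_3}=\dots=x_{v_r}$ almost surely. The remaining pair $(x_{v_1},x_{v_3})$ then has the law of $(x_{v_1},x_{v_r})$. Hence, by (9),

$$\pi(C)\le\mathbb E_\pi[L^2]=\mathbb E_{\pi_0}[L^2]\le\varepsilon.$$

For the last assertion, applying the indicator of $C$ gives $\beta_p\in B(\beta_t)$ with $p$ arbitrarily close to $1$ and $t$ arbitrarily close to $0$. By (R2), $\Delta_1\in B(\Delta_0)$. A kernel can map $(\Delta_1,\Delta_0)$ to any pair of probabilities, so $B$ is vacuous. □

**4.3. Classification.** We can now combine the results on the model and on the scheme.

**Theorem 6.** *Let $B$ be a non-trivial rule and $H$ a scheme. Assume that $B$ is contractive or that some two variables share no block. The following are equivalent:*

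(a) *$B$ commutes on $H$.*

(b) *$B$ commutes on events on $H$.*

(c) *$H$ is acyclic and $B=B^\delta_{PMM}$ for some $\delta>0$.*

*Proof.* Proposition 2 gives (c)⇒(a), and (a)⇒(b) is immediate. Assume (b).

Suppose that two variables $v,w$ share no block, and give all other variables one-point spaces. Each $\Omega_i$ is then a copy of $\mathcal X_v$, a copy of $\mathcal X_w$, or a single point. By (R3), $B$ commutes on events on $H_2$. Theorem 3 shows that $B=B^\delta_{PMM}$, with $\delta>0$ since $B$ is non-trivial.

Thus $B$ is contractive under either assumption, and Proposition 5 shows that $H$ is acyclic. No block equals $V$, so $V$ is not a clique, by Proposition 1(ii). Hence two variables share no block, and the previous paragraph applies. □

The additional assumption in Theorem 6 cannot be removed.

**Example 2.** *Let $H$ consist of the three pairs from three variables. Let $B$ be vacuous on two-point spaces and precise on all others. If at most one $\mathcal X_v$ has more than one point, both procedures give the neighbourhood of the unique joint distribution. Otherwise both give $\Pi(\boldsymbol\mu)$. So $B$ commutes on $H$, although $H$ is cyclic.* ♦

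## 5. Concave distortion models

**Definition 2.** *A* distortion function *is a continuous concave map $g:[0,1]\to[0,1]$ with $g(1)=1$. Its rule is*

$$B_g(\mu)=\{P\mid P(A)\le g(\mu(A))\ \ \forall A\}.$$

Such a function is non-decreasing and satisfies $g(t)\ge t$. We allow $g(0)>0$. The rule is contractive: if $P\in B_g(\mu)$ and $f=K(D|\cdot)$, Jensen's inequality gives

$$KP(D)=\int_0^1P(f>s)\,ds\le\int_0^1g(\mu(f>s))\,ds\le g(K\mu(D)).$$

**Theorem 7.** *Let $H$ be an acyclic scheme with $n$ blocks, and let $g_1,\dots,g_n,h$ be distortion functions. Then $B_h$ covers $(B_{g_1},\dots,B_{g_n})$ if and only if $h\ge g^*$, where*

$$g^*(t)=\min\Big\{1,\ \max\Big\{\sum_{i=1}^ng_i(t_i)\ \Big|\ t_i\ge0,\ \sum_{i=1}^nt_i=t\Big\}\Big\}.$$

*Proof.* We apply Theorem 4. Suppose that $h\ge g^*$ and $Q\in\bigcap_iB_{g_i}(\nu_i)$. Partition $\mathcal Z$ into possibly empty sets $\mathcal Z_i$ such that $\nu_\wedge=\nu_i$ on $\mathcal Z_i$. For $A\subseteq\mathcal Z\cup\{*\}$,

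$$Q(A)\le\min\Big\{1,\sum_ig_i\big(\nu_i(A\cap\mathcal Z_i)\big)\Big\}\le g^*\big(\nu_\wedge(A\cap\mathcal Z)\big)\le h(\nu_\wedge(A)).$$

Hence (7) holds.

Conversely, assume (7). Fix $t$ and a maximiser $(t_1,\dots,t_n)$ in the definition of $g^*(t)$. Since $\sum_it_i\le g^*(t)\le\sum_ig_i(t_i)$, there are $p_i\in[t_i,g_i(t_i)]$ with sum $g^*(t)$. On $\mathcal Z=\{0,\dots,n\}$, put $Q(i)=p_i$ for $i\ge1$ and $Q(0)=1-g^*(t)$.

We have $\beta_{p_i}\in B_{g_i}(\beta_{t_i})$, because $p_i\le g_i(t_i)$ and $1-p_i\le1-t_i\le g_i(1-t_i)$. Consider the kernel that sends $1$ to $\Delta_i$ and sends $0$ to $Q(\cdot\mid\mathcal Z\setminus\{i\})$, or to $\Delta_0$ if $p_i=1$. It maps $\beta_{p_i}$ to $Q$, and $\beta_{t_i}$ to some $\nu_i$ with $\nu_i(i)=t_i$. Thus $Q\in\bigcap_iB_{g_i}(\nu_i)$, and (7) gives

$$g^*(t)=Q(\{1,\dots,n\})\le h\big(\nu_\wedge(\{1,\dots,n\})\big)\le h(t).\qquad\square$$

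**Example 3.** *The vertical barrier models [9] have $g_i(t)=\min\{1,a_i+b_it\}$, with $a_i\in[0,1]$, $b_i>0$ and $a_i+b_i\ge1$. For them,*

$$g^*(t)=\min\Big\{1,\ \sum_ia_i+t\max_ib_i\Big\}.$$

*On acyclic schemes this has three consequences.*

- *For pari mutuel marginals with parameters $\delta_i$, the least covering pari mutuel parameter is $\max_i\delta_i$.*
- *For total variation marginals, the least covering radius is $\min\{1,\sum_i\delta_i\}$. For disjoint blocks, the sufficiency of this radius is known. It follows, for instance, from the shadow construction of [6].*
- *For linear vacuous marginals with $\delta_i\in(0,1)$, we get $g^*(t)=\min\{1,\sum_i\delta_i+(1-\min_i\delta_i)t\}$. This function reaches $1$ before $t=1$, so no linear vacuous rule covers.* ♦

Theorem 4 also applies to models that are not determined by their values on events.

**Example 4.** *Consider constant odds ratio marginals with parameters in $(0,1)$. Take $Q=\nu_2=\dots=\nu_n=\beta_{1/2}$ and $\nu_1\ne Q$ close enough to $Q$ for the premise of (7) to hold. Then $\nu_\wedge(*)>0=Q(*)$. Every $P\in B^r_{COR}(\mu)$ satisfies $P\ge(1-r)\mu$, so no constant odds ratio rule covers on an acyclic scheme.* ♦

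## 6. Divergence models

**Definition 3.** *Let $\varphi:[0,\infty)\to(-\infty,\infty]$ be convex, non-increasing, continuous in the extended sense and finite on $(0,\infty)$. Assume that $\varphi(1)=0$ and $\varphi(w)/w\to0$ as $w\to\infty$. For $\delta\geq0$, put*

$$d_\varphi(P,\mu)=\sum_{x:\,P(x)>0}P(x)\,\varphi\Big(\frac{\mu(x)}{P(x)}\Big),\qquad B^\delta_\varphi(\mu)=\{P\mid d_\varphi(P,\mu)\le\delta\}.$$

These are Csiszár divergences. They are jointly convex and lower semicontinuous, and they do not increase under kernels [8]. Hence $B^\delta_\varphi$ is a contractive rule. The choices $\varphi(w)=-\log w$, $1/w-1$ and $1-\sqrt w$ give the Kullback–Leibler divergence $KL(P\|\mu)$, the $\chi^2$ divergence and the squared Hellinger distance.

**Theorem 8.** *Let $H$ be an acyclic scheme with $n$ blocks, let $\varphi$ be as in Definition 3, and let $\delta>0$. Let $s$ be the least number in $[0,1]$ such that*

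$$\psi(s):=\frac1n\varphi(s)+\frac{n-1}n\varphi\Big(\frac{n-s}{n-1}\Big)\le\delta.$$

*Then $B^r_\varphi$ covers $(B^\delta_\varphi,\dots,B^\delta_\varphi)$ if and only if $r\ge\varphi(s)$.*

*Proof.* The number $s$ exists by continuity, since $\psi(1)=0$. Moreover $0\le\varphi(s)<\infty$. We again apply Theorem 4.

For necessity, let $Q$ be uniform on $\{1,\dots,n\}$. Put $\nu_i(i)=s/n$, and $\nu_i(j)=(n-s)/(n(n-1))$ for $j\ne i$. Then $d_\varphi(Q,\nu_i)=\psi(s)\le\delta$. Also $\nu_\wedge(j)=s/n$ for $j=1,\dots,n$, so $d_\varphi(Q,\nu_\wedge)=\varphi(s)$.

For sufficiency, suppose that $d_\varphi(Q,\nu_i)\le\delta$ for all $i$. Draw $z$ from $Q$ and, independently, $I$ uniformly from $\{1,\dots,n\}$. The random variable $W=\nu_I(z)/Q(z)$ satisfies $\mathbb E[W]\le1$ and $\mathbb E[\varphi(W)]\le\delta$. Let $A$ be the event that $I$ is the smallest index minimising $\nu_i(z)$. This event has probability $1/n$ and is independent of $z$. Therefore

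$$r_0:=d_\varphi(Q,\nu_\wedge)=\mathbb E[\varphi(W)\mid A]<\infty.$$

Suppose that $r_0>\varphi(s)$. Since $r_0\le\varphi(0)$, there is $s'\in[0,s)$ with $\varphi(s')=r_0>0$. Convexity and $\varphi(1)=0$ imply that $\varphi(w)>r_0$ for $w<s'$. Jensen's inequality gives $\varphi(\mathbb E[W\mid A])\le r_0$, so $\mathbb E[W\mid A]\ge s'$. It follows that $\mathbb E[W\mid A^c]\le(n-s')/(n-1)$. Applying Jensen's inequality on $A^c$ and then the monotonicity of $\varphi$, we obtain

$$\delta\ge\mathbb E[\varphi(W)]\ge\frac{r_0}n+\frac{n-1}n\varphi\Big(\frac{n-s'}{n-1}\Big)=\psi(s').$$

This contradicts the minimality of $s$. Hence $r_0\le\varphi(s)$, which proves (7). □

**Example 5.** *Take $n=2$. The condition $\psi(s)\le\delta$ reads $s(2-s)\ge e^{-2\delta}$ for the Kullback–Leibler divergence, and $s(2-s)\ge1/(1+\delta)$ for the $\chi^2$ divergence. The least covering radii are therefore*

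$$r_{KL}=-\log\Big(1-\sqrt{1-e^{-2\delta}}\Big),\qquad r_{\chi^2}=\delta+\sqrt{\delta(1+\delta)}.$$

*For any fixed $n$, in the Kullback–Leibler case, $\psi$ is strictly decreasing on $(0,1]$ and $\psi(s)\sim(1-s)^2/(2(n-1))$ as $s\to1$. Thus $r_{KL}\sim\sqrt{2(n-1)\delta}$ as $\delta\to0$, and no constant multiple of $\delta$ is sufficient.* ♦

## 7. Conclusions

Among the non-trivial rules of Definition 1, the commutation found in [3] holds only for the pari mutuel model. For that model, it holds on exactly the acyclic schemes. For other contractive rules on those schemes, Theorem 4 gives the exact condition for an outer bound. Table 1 collects its consequences.

| Marginal model | Least covering parameter in the same family | Reference |
|---|---|---|
| PMM | $\delta$, with equality of the two sets | Prop. 2, Ex. 3 |
| LV | none | Ex. 3 |
| COR | none | Ex. 4 |
| TV | $\min\{1,n\delta\}$ | Ex. 3 |
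| $d_\varphi$ | $\varphi(s)$ | Thm. 8 |
| KL, $n=2$ | $-\log(1-\sqrt{1-e^{-2\delta}})$ | Ex. 5 |

Table 1. Acyclic schemes with $n$ blocks and a common marginal parameter $\delta\in(0,1)$.

These parameters are optimal uniformly over all finite spaces and compatible marginals, so a particular instance may admit a smaller one. The results also rely on invariance under relabelling. It would be interesting to find a corresponding classification for models that use an order or a metric on the outcomes, such as Kolmogorov or Wasserstein neighbourhoods.

## References

[1] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *Advances in Neural Information Processing Systems 30*, 2017.

[2] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30(3):479–513, 1983.

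[3] S. Destercke, I. Montes, and E. Miranda. Processing distortion models: a comparative study. *International Journal of Approximate Reasoning*, 145:91–120, 2022.

[4] A. Dhara, B. Das, and K. Natarajan. Worst-case expected shortfall with univariate and bivariate marginals. arXiv:1701.04167, 2017.

[5] X.V. Doan, X. Li, and K. Natarajan. Robustness to dependency in portfolio optimization using overlapping marginals. *Operations Research*, 63:1468–1488, 2015.

[6] S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798, 2021.

[7] M. Ghossoub, J. Hall, and D. Saunders. Maximum spectral measures of risk with given risk factor marginal distributions. arXiv:2010.14673, 2020.

[8] F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, 52(10):4394–4412, 2006.

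[9] E. Miranda, R. Pelessoni, and P. Vicig. Evaluating uncertainty with Vertical Barrier Models. *International Journal of Approximate Reasoning*, 167:109132, 2024.

[10] I. Montes, E. Miranda, and S. Destercke. Unifying neighbourhood and distortion models: Part I – New results on old models. *International Journal of General Systems*, 49(6), 2020.

[11] S. Moral. Discounting imprecise probabilities. In *The Mathematics of the Uncertain*, volume 142 of *Studies in Systems, Decision and Control*. Springer, 2018.

[12] D. Nieto-Barba, I. Montes, and E. Miranda. Distorting lower probabilities using common distortion models. In *Proceedings of ISIPTA 2025*, PMLR 290:207–217, 2025.

[13] R. Pelessoni, P. Vicig, and M. Zaffalon. Inference and risk measurement with the pari-mutuel model. *International Journal of Approximate Reasoning*, 51:1145–1158, 2010.

[14] N.N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and its Applications*, 7(2):147–163, 1962.

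[15] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
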